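# How far does half-integer rounding control the integrality gap?

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The Schrijver-Seymour proof of total dual integrality of matching polyhedra rests on the following lemma: if half-integer solutions can be rounded without loss for every right-hand side, then so can fractional solutions. We ask what remains when the rounding loses a factor $h$. For covering problems with a $\{0,1\}$-matrix, $n$ constraints and arbitrary positive costs, we show that the largest possible integrality gap has order $(\ln n)^{\log_2h}$. We determine it up to a factor $1+o(1)$ as $n\to\infty$, uniformly for $1\le h\le2$. For weighted packing problems with a $\{0,1\}$-matrix the order is the same, for each fixed $h>1$. For covering with unit costs the gap is unbounded already at $h=3/2$.

KEY WORDS & PHRASES: *half-integrality, total dual integrality, covering, packing, integrality gap.*

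## 1. INTRODUCTION

[A *system* consists of a finite set $V$ of *points*, a finite list of subsets of $V$ with union $V$, called *rows*, and a positive real *cost* for each row. A set may occur several times in the list. We write $C$ for the incidence matrix and $d$ for the cost vector.]

For $w\in\mathbb Z_+^V$ put

$$\rho(w)=\min\{yd\mid y\ge0,\ y\text{ integer},\ yC\ge w\},\qquad \rho^*(w)=\min\{yd\mid y\ge0,\ yC\ge w\}.$$

The minimum over half-integer vectors $y$ is $\frac12\rho(2w)$. SCHRIJVER & SEYMOUR [12] base their treatment of weighted matchings on a lemma which they draw from work of EDMONDS & GILES [4] and LOVÁSZ [7,8]. For our systems, the part of it that concerns minima reads as follows.

(1.1) *If $\rho(w)=\frac12\rho(2w)$ for all $w\in\mathbb Z_+^V$, then $\rho(w)=\rho^*(w)$ for all $w\in\mathbb Z_+^V$.*

In their application the points are the edges of a graph, and the rows are the stars and the edge sets of induced subgraphs. The advantage of (1.1) is that a half-integer solution is a combinatorial object, which can be rounded by hand. One would like the same advantage when the rounding is only approximate. Call a system *$h$-halving* if

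$$\rho(w)\le h\cdot\tfrac12\rho(2w)\qquad\text{for all } w\in\mathbb Z_+^V .$$

How large can the gap of an $h$-halving system be? [The *gap* is the supremum of $\rho(w)/\rho^*(w)$ over $w\neq0$.]

For $h=1$ the answer is (1.1). Every system is $2$-halving, so for $h=2$ the answer is the theorem of LOVÁSZ [6] and CHVÁTAL [3] (see RAJAGOPALAN & VAZIRANI [11] for general $w$).

(1.2) *If no row has more than $n$ points, the gap is at most $1+\ln n$.*

Random systems show this to be asymptotically best possible (cf. VERCELLIS [15]). We settle the whole range between (1.1) and (1.2). Let $G(n,h)$ be the supremum of the gaps of $h$-halving systems with at most $n$ points, and let

$$F(n,h)=\inf_{j\in\mathbb Z_+,\ s>0}\ h^j\,\frac{2^{-j}\ln n+s}{1-e^{-s}} .$$

(1.3) *As $n\to\infty$ we have $G(n,h)=(1+o(1))F(n,h)$, uniformly for $1\le h\le2$. Moreover, for $n\geq3$,*

$$(\ln n)^{\log_2h}\le F(n,h)\le6(\ln n)^{\log_2h}.$$

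So a loss of one per cent on half-integer solutions, guaranteed for all $w$, is compatible with an arbitrarily large gap. It does, however, reduce the bound of (1.2) to $O((\ln n)^{0.015})$. If $h$ depends on $n$, then $G(n,h)\to1$ precisely when $(h-1)\ln\ln n\to0$. In section 4 we give results for unit costs and for packings.

We have not found this question in the literature. Exact statements for other denominators were studied by SCHRIJVER & SEYMOUR [13], and for dyadic solutions by ABDI, CORNUÉJOLS, GUENIN & TUNÇEL [1]. The additive question is easy: if $\rho(w)-\frac12\rho(2w)\le c$ for all $w$, then $\rho-\rho^*\le2c$, by the geometric series familiar from LOVÁSZ, SPENCER & VESZTERGOMBI [9]. BANGACHEV & WEINBERG [2] interpolate between integer and fractional covers in another way, by restricting the number of parts of the ground set.

The upper bound in (1.3) uses known tools, namely randomized rounding (RAGHAVAN & THOMPSON [10]) followed by a repair step (SRINIVASAN [14]). Its order of magnitude can also be obtained by combining repeated halving with the rounding to multiples of $1/k$ of KOLLIOPOULOS & YOUNG [5, Lemma 4]. The main new point is the lower bound. It needs systems in which the losses of many successive halvings accumulate, although no right-hand side loses more than a factor $h$ in a single step.

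## 2. A LEMMA ON LOWER TAILS

The lemma below will show that a cheap list of rows leaves some point uncovered. It is a converse to the Chernoff bound, proved by Cramér's change of measure. We need a version that places no restriction on the sizes of the summands.

LEMMA. *Let $0<\eta<\frac13$ and $\ell\ge8\eta^{-4}$. Let $T=u+\sum_{i=1}^mp_i\xi_i$, where $u,p_1,\dots,p_m\ge0$ and the $\xi_i$ are independent $\{0,1\}$-valued variables with mean $\eta$. Suppose that*

$$\theta u+\frac{\eta}{1-\eta}\sum_i(1-e^{-\theta p_i})\le(1-3\eta)(\ell+\theta)\qquad\text{for all }\theta\ge0. \tag{1}$$

*Then $\Pr(T<1)\ge e^{-(1-2\eta)\ell}$.*

PROOF. Put

$$\psi(\theta)=-\ln\mathbb E\,e^{-\theta T}=\theta u-\sum_i\ln\bigl(1-\eta(1-e^{-\theta p_i})\bigr).$$

As $-\ln(1-z)\le z/(1-\eta)$ for $0\le z\le\eta$, the left side of (1) is at least $\psi(\theta)$. Hence

$$\psi(\theta)-(1-\eta)\theta\le(1-3\eta)\ell-2\eta\theta. \tag{2}$$

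The left side of (2) vanishes at $0$. So it attains its maximum over $[0,\infty)$, at a point $\theta$ where the right side is nonnegative. Fix this $\theta$. Then $\ell+\theta\le\ell/(2\eta)$. Also $\psi'(\theta)\le1-\eta$, with equality if $\theta>0$.

Let $Q$ be the probability measure with density $e^{\psi(\theta)-\theta T}$. Under $Q$ the mean of $T$ is $\psi'(\theta)$. Thus $\theta T$ has mean $(1-\eta)\theta$, and Markov's inequality gives $Q(T<1)\ge\eta$.

The $\xi_i$ remain independent under $Q$, and $Q(\xi_i=1)\le\eta e^{-\theta p_i}/(1-\eta)$. Since $z^2e^{-z}\le2(1-e^{-z})$ for $z\ge0$, it follows from (1) that

$$\operatorname{Var}_Q(\theta T)\le\frac{2\eta}{1-\eta}\sum_i(1-e^{-\theta p_i})\le2(\ell+\theta)\le\frac{\ell}{\eta}.$$

By Chebyshev's inequality, the event

$$T<1\quad\text{and}\quad\theta T\ge(1-\eta)\theta-\tfrac12\eta\ell$$

has $Q$-probability at least $\eta-4/(\eta^3\ell)\ge\eta/2$. On this event $\psi(\theta)-\theta T\le(1-\frac52\eta)\ell$, by (2). Therefore

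$$\Pr(T<1)\ge\tfrac12\eta\,e^{\eta\ell/2}\,e^{-(1-2\eta)\ell}\ge e^{-(1-2\eta)\ell}.\qquad\square$$

## 3. MINIMUM WEIGHTED COVERINGS

Throughout this section $1\le h\le2$ and $n\ge3$. We write

$$\delta=\log_2h,\qquad\ell=\ln n,\qquad F=F(n,h).$$

We begin by estimating $F$. If $x=2^{-j}\ell$, then $h^j=\ell^\delta x^{-\delta}$. The quotient $(x+s)/(1-e^{-s})$ is always at least $\max\{1,x\}\ge x^\delta$. For $s=\sqrt x$ it is at most $(1+\sqrt x)^2$, because $1-e^{-s}\ge s/(1+s)$. Choosing $j$ so that $\frac12<x\le1$, or so that $\frac12\delta^2<x\le\delta^2$, we find

$$\ell^\delta\le F\le6\ell^\delta,\qquad F\le(2/\delta^2)^\delta(1+\delta)^2\,\ell^\delta\quad(\delta>0). \tag{3}$$

The factor in front of the last $\ell^\delta$ tends to $1$ as $\delta\to0$. For $\delta=0$ we have $F=1$.

All our constructions use the following well-known fact (see DE WERRA [16]).

(4) *The edges of a bipartite multigraph can be coloured red and blue so that at each vertex the numbers of red and blue edges differ by at most one.*

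[Split the edge set into circuits and paths, with no vertex an end of two paths, and colour each of them alternately.]

Let $X_1,\dots,X_m$ be subsets of a finite set $\Omega$, let $J\ge1$, and put

$$L=2^J,\qquad V=\Omega\times[L].$$

[Here $[L]=\{1,\dots,L\}$.] The sets $\{\omega\}\times[L]$ are the *fibres*. For $0\le j<J$, an *$(i,j)$-block* is any subset of $X_i\times[L]$ with at most $2^{-j}L$ points in each fibre. A *thin set* is any subset of $V$ with at most one point in each fibre.

The *block system* has a row of cost $(h/2)^j$ for each $i$, $j$ and each $(i,j)$-block. It also has a *thin row*, of cost $(h/2)^J$, for each thin set.

Our first theorem holds for every choice of the $X_i$. This leaves us free to choose them afterwards so that the gap is large.

THEOREM 1. *Every block system is $h$-halving.*

PROOF. Take a list of rows, of total cost $\rho(2w)$, covering each point $v$ at least $2w_v$ times. Divide the list into *groups*. Each block is a group by itself. The thin rows are grouped in pairs, and at most one is left over as a group by itself.

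For each fibre form a bipartite multigraph, with the groups on one side and the points of the fibre on the other. Join a group to a point once for each row of the group that contains the point. Colour the edges as in (4). The leftover thin row has at most one edge in this multigraph. By interchanging the colours in the fibre if necessary, we may assume that this edge is red.

The *red part* of a group is the set of points, in all fibres together, joined to it by a red edge. The *blue part* is defined likewise. There are three cases.

* Both parts of an $(i,j)$-block have at most $2^{-j-1}L$ points in each fibre, since $2^{-j}L$ is even. So they are $(i,j+1)$-blocks, or thin sets if $j+1=J$. Together they cost $h$ times as much as the block.
* Both parts of a pair of thin rows are thin. Together they cost as much as the pair.
* The leftover row is its own red part, and we discard its empty blue part.

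Each point $v$ meets at least $2w_v$ edges, and hence at least $w_v$ of each colour. No group is joined to $v$ twice in the same colour. So the red parts cover $w$, and so do the blue parts. Their combined cost is at most $h\rho(2w)$, whence $2\rho(w)\le h\rho(2w)$. $\square$

Together with (3), the next theorem gives (1.3).

THEOREM 2. (i) *An $h$-halving system in which every row has at most $n$ points has gap at most*

$$\Bigl(1+\frac1\ell\Bigr)\Bigl(1+\frac{\ln\ell}{\ell}\Bigr)F(n,h).$$

(ii) *For each $\eta$ with $0<\eta<\frac15$ there is an $n_0$ such that $G(n,h)\ge(1-5\eta)F(n,h)$ whenever $n\ge n_0$ and $1\le h\le2$.*

PROOF. (i) Fix $w$, $j$ and $s$, and let $y$ attain $\rho^*(w)$. Put

$$k=2^j,\qquad\lambda=\frac{\ell+\ln\ell+sk}{1-e^{-s}},$$

so that $\lambda\ge k$. A Poisson variable $Z$ with mean $\lambda$ satisfies

$$\Pr(Z<k)\le e^{sk}\,\mathbb E\,e^{-sZ}=e^{sk-\lambda(1-e^{-s})}=\frac1{n\ell}.$$

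Independently for each row $R$, take a Poisson number of copies of $R$, with mean $\lambda y_R$. The number of copies containing $v$ stochastically dominates a sum of $w_v$ independent copies of $Z$. So the expected amount by which it falls short of $kw_v$ is at most $w_vk/(n\ell)$.

Make up this shortage with copies of a cheapest row through $v$, of cost $c_v$ say. We have

$$\sum_vc_vw_v\le\sum_Ry_R\sum_{v\in R}c_v\le n\rho^*(w).$$

Taking the expected total cost, we obtain

$$\rho(kw)\le(\lambda+k/\ell)\rho^*(w)\le(1+1/\ell)\lambda\rho^*(w).$$

Applying the halving property $j$ times gives $\rho(w)\le(h/2)^j\rho(kw)$. Finally,

$$(h/2)^j\lambda\le\Bigl(1+\frac{\ln\ell}\ell\Bigr)h^j\,\frac{2^{-j}\ell+s}{1-e^{-s}},$$

and (i) follows by taking the infimum over $j$ and $s$.

(ii) In this part, "large $n$" and all implied constants depend on $\eta$ only.

If $\delta\le\eta/\ln\ell$, then (3) gives $F\le1+2\eta$ for large $n$, and the trivial bound $G(n,h)\ge1$ suffices. So assume $\delta>\eta/\ln\ell$. Let $J$ be the least integer with

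$$h^J\ge F/\eta. \tag{5}$$

Then $J\ge1$. By (3) we have $h^{J-1}<6\ell^\delta/\eta$, and so

$$L=2^J\le2\ell(6/\eta)^{1/\delta}\le\ell^{O(1)}.$$

Take a set $\Omega$ of size $\lfloor n/L\rfloor$, which is at least $n^{1-\eta}$ for large $n$. Let $m=\lceil\ell^2\rceil$. Put each $\omega\in\Omega$ into each of $X_1,\dots,X_m$ independently with probability $\eta$. The resulting block system has at most $n$ points, and it is $h$-halving by theorem 1. We estimate both minima for the all-one vector $\mathbf 1$.

By Hoeffding's inequality, the probability that some $\omega$ lies in fewer than $(1-\eta)\eta m$ of the $X_i$ is at most $n\exp(-2\eta^4m)$, which tends to $0$. If there is no such $\omega$, equal weights on the $(i,0)$-blocks $X_i\times[L]$ show that

$$\rho^*(\mathbf 1)\le\frac1{(1-\eta)\eta}. \tag{6}$$

Now put $K=(1-3\eta)(1-\eta)F/\eta$. The *type* of a list of rows consists of the numbers $a_{ij}$ of $(i,j)$-blocks and the number $b$ of thin rows in it. Call a type *cheap* if

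$$\sum_{i,j}a_{ij}(h/2)^j+b(h/2)^J\le K.$$

This notion does not depend on the random sets. Every row costs at least $1/L$, and $K\le6\ell/\eta$. So there are at most $(KL+1)^{mJ+1}\le\exp(\ell^{O(1)})$ cheap types.

Fix a cheap type, and put

$$p_i=\sum_ja_{ij}2^{-j},\qquad u=b/L,\qquad T_\omega=u+\sum_{i:\ \omega\in X_i}p_i.$$

A list of this type covers at most $T_\omega L$ points of the fibre over $\omega$. Hence it can cover $V$ only if $T_\omega\ge1$ for every $\omega$.

Let $\theta>0$. The definition of $F$, with $s=2^{-j}\theta$, and inequality (5) give respectively

$$1-e^{-\theta2^{-j}}\le(h/2)^j\,\frac{\ell+\theta}F,\qquad\frac\theta L\le\eta\,(h/2)^J\,\frac{\ell+\theta}F.$$

The function $1-e^{-z}$ is subadditive on $[0,\infty)$, so

$$\theta u+\frac\eta{1-\eta}\sum_i(1-e^{-\theta p_i})\le\frac\eta{1-\eta}\,K\,\frac{\ell+\theta}F=(1-3\eta)(\ell+\theta).$$

This is (1), which is trivial for $\theta=0$. By the lemma, $\Pr(T_\omega<1)\ge n^{-(1-2\eta)}$ for large $n$. The $T_\omega$ are independent, so the probability that all of them are at least $1$ is at most $\exp(-n^\eta)$.

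Summed over the cheap types, this probability still tends to $0$. Thus for large $n$ some choice of the $X_i$ satisfies both (6) and $\rho(\mathbf 1)>K$. Its gap is at least

$$(1-3\eta)(1-\eta)^2F\ge(1-5\eta)F.\qquad\square$$

By part (i), the formula in (1.3) is unchanged if $n$ bounds the size of the rows instead of the number of points. The criterion for $G(n,h)\to1$ given in the introduction follows from (3).

The infimum defining $F$ cannot be replaced by a constant multiple of $\ell^\delta$: *for fixed $h$ with $1<h<2$, the quotient $G(n,h)/(\ln n)^\delta$ has no limit.* Indeed, the minimum of $(x+s)/(1-e^{-s})$ over $s$ is the root $t>1$ of $t-1-\ln t=x$. Writing $\varphi(x)=x^{-\delta}t$, we have

$$F/\ell^\delta=\min_j\varphi(2^{-j}\ell).$$

The function $\varphi$ tends to infinity at $0$ and at $\infty$. It has just one stationary point, given by $(\ln t)/(t-1)=1-\delta$. So for large $\ell$, the quotient $F/\ell^\delta$ is a continuous, periodic, nonconstant function of $\log_2\ell$.

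The restriction to $\{0,1\}$-matrices is needed for any bound in terms of $n$ and $h$. Consider the matrix with a single column, with entries $2^{J-j}$ and costs $(h/2)^j$ for $j=0,\dots,J$. In a solution for $2w$, halve each even entry and keep half of the entries $1$, rounded down. This gives $\rho(w)\le\frac h2\rho(2w)$, whereas $\rho(1)/\rho^*(1)=h^J$.

## 4. UNIT COSTS AND PACKINGS

The block systems use many different costs. We now show that unbounded gaps with $h<2$ also occur when all costs are equal.

THEOREM 3. *There is a constant $c>0$ such that for all large $n$ some $\frac32$-halving system with at most $n$ points and with $d=\mathbf 1$ has gap at least $c(\ln n)^{1/4}$.*

PROOF. Let $\Omega$ consist of the $q$-element subsets of $[2q]$, let $N=|\Omega|$, and let $X_i=\{\omega\mid i\in\omega\}$. Put $\gamma=2^{-3/4}$, and let $J$ be least with $(2\gamma)^J\ge2qN$. As before $L=2^J$.

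On $V_0=\Omega\times[L]$ give each $(i,j)$-block the *price* $\gamma^j$, and each singleton the price $\gamma^J/N$. Call these sets *pieces*. For $S\subseteq V_0$ let $f(S)$ be the least total price of pieces covering $S$. The function $f$ is monotone and subadditive, and $f(S)$ is attained by a partition of $S$. We claim that $M=f(V_0)$ satisfies

$$\tfrac12q^{1/4}\le M\le2q. \tag{7}$$

The blocks $X_i\times[L]$ give the upper bound. For the lower bound take any cover, and let $p_i$ be the sum of $2^{-j}$ over all its $(i,j)$-blocks. For a given $i$ these blocks have total price at least $p_i^{3/4}$. Let $\omega$ consist of $q$ indices with the smallest $p_i$.

If $\sum_{i\in\omega}p_i<\frac12$, the fibre over $\omega$ needs at least $L/2$ singletons, whose price is at least $q$. Otherwise $p_i\ge1/(2q)$ for all $i\notin\omega$, and the price is at least $q(2q)^{-3/4}$. This proves (7).

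Next we prove the following.

(8) *Let $w\in\mathbb Z_+^{V_0}$, and let $S_1,\dots,S_k\subseteq V_0$ cover $2w$. Then some $\lceil k/2\rceil$ subsets $T_a$ of $V_0$ cover $w$ and satisfy $\sum_af(T_a)\le\gamma\sum_tf(S_t)$.*

Partition each $S_t$ into pieces of total price $f(S_t)$. For each point $v$, divide the indices $t$ with $v\in S_t$ into classes of size two and at most one class of size one. Do this so that $\{2a-1,2a\}$ is a class whenever $v\in S_{2a-1}\cap S_{2a}$.

For each fibre form a bipartite graph between the pieces and the classes belonging to the points of that fibre. For each index $t$ in a class belonging to $v$, join that class to the piece of $S_t$ containing $v$. A colouring as in (4) splits each piece into a red and a blue part.

Each part of an $(i,j)$-block has $f$-value at most $\gamma^{j+1}$; for $j+1=J$ this holds because the part has at most $N$ points. A singleton goes entirely to one colour, and $1\le2\gamma$. So the $f$-values of all parts add up to at most $2\gamma\sum_tf(S_t)$. We may assume that the red parts account for at most half of this.

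Let $T_a$ be the union of the red parts from $S_{2a-1}$ and $S_{2a}$, where $S_{k+1}=\emptyset$. Each point $v$ is red in at least $w_v$ of the $S_t$, and is never red in both $S_{2a-1}$ and $S_{2a}$. This proves (8).

Now take $B=240q$ disjoint copies of $V_0$. The rows of our system, each of cost $1$, are the sets whose traces $S^1,\dots,S^B$ on the copies satisfy

$$f(S^1)+\dots+f(S^B)\le B.$$

The left side is the *load* of the set. For each $i$, the set with all traces equal to $X_i\times[L]$ is a row. Giving each of these rows weight $1/q$ shows that $\rho^*(\mathbf 1)\le2$. By subadditivity $\rho(\mathbf 1)\ge M$. So the gap is at least $\frac14q^{1/4}$, while the number of points is $BNL=e^{O(q)}$.

It remains to show that if $k\ge1$ rows cover $2w$, then $k'=\lfloor3k/4\rfloor$ rows suffice to cover $w$. Any $k-1$ of the given rows cover $w$, which settles $k\le4$.

For $k\ge5$ we have $k'\ge3k/5$, and hence $k'\ge\lceil k/2\rceil$. Apply (8) in each copy, and add empty sets so as to have $k'$ sets in each. We assemble $k'$ large sets from these, one copy at a time. At each step we hand out the new sets in decreasing order of $f$-value to the large sets in increasing order of current load.

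All $f$-values lie in $[0,M]$, so by induction no two loads ever differ by more than $M$. The final loads add up to at most $\gamma kB$. Each of them is therefore at most

$$\frac{\gamma kB}{k'}+M\le\Bigl(\frac53\gamma+\frac1{120}\Bigr)B<B.$$

Thus the $k'$ large sets are rows, and they cover $w$. $\square$

We do not know whether, with unit costs, the gap is unbounded for every $h>1$. Nor do we claim that the exponent $\frac14$ is best possible.

The lemma of [12] applies to packings as well. For a system with nonempty rows, regard $d$ as a vector of *values* and put

$$\pi(w)=\max\{yd\mid y\ge0,\ y\text{ integer},\ yC\le w\}.$$

Let $\pi^*(w)$ be the corresponding fractional maximum. The *packing gap* is the supremum of $\pi^*(w)/\pi(w)$ over all $w\in\mathbb Z_+^V$ with $\pi(w)>0$. The analogue of the halving property is

$$\tfrac12\pi(2w)\le h\,\pi(w)\qquad\text{for all }w\in\mathbb Z_+^V. \tag{9}$$

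Here $h$ may exceed $2$.

THEOREM 4. *Fix $h>1$. As $n\to\infty$, the supremum of the packing gaps of systems with at most $n$ points satisfying* (9) *is $\Theta((\ln n)^{\log_2h})$, with constants depending on $h$.*

PROOF. Again write $\delta=\log_2h$. For the upper bound, let $k=2^j$ be the least power of two with $k\ge\ln2n$. Let $\lambda=k/e^2$, and let $y$ attain $\pi^*(w)$. Independently take a Poisson number of copies of each row $R$, with mean $\lambda y_R$. Then delete every copy containing a point $v$ that is used more than $kw_v$ times.

If $y_R>0$, then $w_v\ge1$ for each $v\in R$. For such $v$, the number $Z_v$ of chosen copies through $v$ satisfies

$$\Pr(Z_v\ge kw_v)\le\exp\bigl(\lambda w_v(e^2-1)-2kw_v\bigr)\le e^{-k}\le\frac1{2n}.$$

A Poisson variable $Z$ with mean $\mu$ satisfies $\mathbb E\,Zg(Z)=\mu\,\mathbb E\,g(Z+1)$ for bounded $g$. So the expected number of surviving copies of $R$ is

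$$\lambda y_R\Pr(Z_v<kw_v\text{ for all }v\in R)\ge\tfrac12\lambda y_R.$$

Hence $\frac12\lambda\pi^*(w)\le\pi(kw)\le(2h)^j\pi(w)$. The packing gap is therefore at most $2e^2k^\delta\le2e^2(2\ln2n)^\delta$.

For the lower bound let $q$ be a large power of two. Choose the integer $U$ so that $m=2^{U+1}q$ satisfies $q^{2+\delta}\le m<2q^{2+\delta}$. Then $1\le U\le q$. Take $m\cdot16^q$ independent uniformly random $q$-element subsets of $[m]$.

Let $1\le u\le U$, and let $I\subseteq[m]$ have size $m/2^u$, which is at least $2q$. Draw the elements of a random set one at a time. The first $\lceil q/u\rceil$ of them all lie in $I$ with probability at least

$$\Bigl(\frac{|I|-q}m\Bigr)^{\lceil q/u\rceil}\ge2^{-(u+1)(q/u+1)}\ge16^{-q}.$$

Since $2^me^{-m}<1$, we can fix the random sets so that the following holds.

(10) *For $1\le u\le U$, every set of $m/2^u$ indices meets one of the chosen sets in at least $q/u$ elements.*

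Let $\Omega$ consist of the chosen sets and the one-element subsets of $[m]$. Put $X_i=\{\omega\in\Omega\mid i\in\omega\}$, which is nonempty. Let $J$ be least with $h^J\ge|\Omega|$, let $L=2^J$, and let $V=\Omega\times[L]$. Then $|V|=e^{O(q)}$.

Call an $(i,j)$-block *full* if it has exactly $2^{-j}L$ points in each fibre over $X_i$. The rows are the full $(i,j)$-blocks, with value $(2h)^{-j}$, and the singletons, with value $(2h)^{-J}$.

To verify (9), take an optimal packing for $2w$. Split its blocks by (4), as in the proof of theorem 1. If $j+1<J$, both parts of a full $(i,j)$-block are full $(i,j+1)$-blocks. If $j+1=J$, both parts are nonempty, and we replace each by one of its points.

Each colour now uses each point $v$ at most $w_v$ times. The singletons of the original packing can be shared between the colours without violating this, because the total use of $v$ is at most $2w_v$. The two packings so obtained have combined value at least $\pi(2w)/h$, which gives (9).

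Weight $1/q$ on each block $X_i\times[L]$ shows that $\pi^*(\mathbf 1)\ge m/q\ge q^{1+\delta}$. Now consider an integer packing for $\mathbf 1$. Its singletons have total value at most $|\Omega|L(2h)^{-J}\le1$. Let $p_i$ be the sum of $2^{-j}$ over its $(i,j)$-blocks. For a given $i$ these blocks have total value at most $p_i^{1+\delta}$.

We have $\sum_{i\in\omega}p_i\le1$ for each $\omega\in\Omega$, and in particular $p_i\le1$. Renumber so that $p_1\ge p_2\ge\cdots$. Then (10) gives $p_{m/2^u}\le u/q$ for $1\le u\le U$. Hence

$$\pi(\mathbf 1)\le1+2q+\sum_{u=1}^U\frac m{2^u}\Bigl(\frac uq\Bigr)^{1+\delta}=O(q).$$

So the packing gap is at least a constant times $q^\delta$. Taking $q$ as large as possible with $|V|\le n$ completes the proof. $\square$
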